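# How Much Missing Data Must We Clean for Linear Regression?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cleaning is unnecessary when one model is optimal for every repair of a dataset, but this condition is rarely met. This paper asks how much cleaning a given dataset needs. The benchmark is the best adaptive, randomized policy designed for that dataset, which must keep the expected excess training loss below a tolerance whatever the missing values are.

For least squares and ridge regression with missing values in known intervals, we give one policy that approximately matches this benchmark on every dataset. It loses factors, in both cleaning and excess loss, that are polynomial in $k$ and $\kappa$ and polylogarithmic in the data size and precision. Here $k$ bounds the number of missing values per example, and $\kappa$ bounds the factor by which repairs change the regularized Gram matrix. The running time is polynomial in the input length and $\kappa$. If only labels are missing, both factors are universal constants and one round of cleaning suffices. For missing features, some power of $\kappa$ is unavoidable unless NP = RP.

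## CCS CONCEPTS

• **Information systems** → **Data cleaning**.

## KEYWORDS

data cleaning, certain models, linear regression, query complexity

## 1 INTRODUCTION

Recovering a missing value often takes an expert's time, so users would like to recover as few as possible. There are two established ways to save this effort. Zhen, Chabada, and Termehchy [18] check for a *certain model*, which is optimal however the missing values are filled in. Later work allows a tolerance [17] and looks for a few examples whose cleaning produces such a model [19]. ActiveClean [12] instead cleans a random sample and reweights it to estimate the gradient of the loss.

Either approach can waste almost all of its effort.

**Example 1.1.** *A rainfall model has two parts. The first fits one common level to $n$ readings, all missing but known to lie in $[-1,1]$. The second fits a separate level to each of $n$ other readings, all missing but known to lie in $[-0.1,0.1]$. The loss is half the sum of squared errors, and we tolerate an excess loss of $n/100$.*

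*Cleaning until some model meets this tolerance in every repair takes more than $0.85n$ cleanings in the first part. Reweighting a sample by inverse probabilities takes at least $n/3$ in the second. Yet 100 cleanings suffice in expectation: sample the first part and ignore the second.*

Zhen et al. [18] suggest combining certain models with progressive cleaning. Our goal is a combination that is provably close to the best possible on *each* dataset, including datasets with no visible division into parts. The main difficulty is the lower bound, which must rule out every adaptive strategy tailored to the dataset. The contributions are as follows.

- We define the optimal amount of cleaning for a dataset, and a convex program that decides what to clean, sample, and ignore (Section 3).
- For missing labels in least squares and ridge regression, this program characterizes the optimum up to constant factors in cost and tolerance. For regularized logistic regression, the tolerance also loses a condition number (Section 4).
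- For missing features in least squares and ridge regression, we give a policy that is optimal on every dataset up to the factors described in the abstract. We also show that efficient policies of this kind must lose a power of $\kappa$, unless NP = RP (Section 5).

All proofs are in the appendix.

## 2 BACKGROUND

### 2.1 Supervised Learning

**Training set.** There are $n$ examples $u_i=(x_i,y_i)\in\mathbb R^d\times\mathbb R$. We write $u=(u_1,\dots,u_n)$.

**Model training.** For $\lambda\ge0$, linear regression minimizes
$$L_u(w)=\tfrac12\sum_i(\langle x_i,w\rangle-y_i)^2+\tfrac\lambda2\|w\|^2 .$$
Its Hessian is $H_u$ and its minimizer is $w_u$. The *excess loss* of $w$ is $\mathrm{exc}_u(w)=L_u(w)-L_u(w_u)$. Example $i$ contributes $g_i(w,u_i)=(\langle x_i,w\rangle-y_i)x_i$ to the gradient.

### 2.2 Missing Values and Repairs

**Missing values.** Each example has at most $k\ge1$ missing values, among its features and label. As in [19], each lies in a known bounded interval. Nothing is assumed about why it is missing.

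**Definition 1.** *A repair replaces every missing value by a point of its interval. A model $w$ is $\varepsilon$-certain if $\mathrm{exc}_u(w)\le\varepsilon$ for every repair $u$.*

**Curvature.** We are given a positive definite matrix $H$ and a number $\kappa$ such that
$$H\preceq H_u\preceq\kappa H\quad\text{for every repair }u. \tag{1}$$
For instance, $H$ may be the Hessian of the complete examples plus the ridge term. Then $\kappa$ is constant whenever these supply a constant share of the curvature in every direction, even if the data is badly conditioned.

From now on we use coordinates in which $H=I$. In these coordinates,
$$\frac{\|\nabla L_u(w)\|^2}{2\kappa}\le \mathrm{exc}_u(w)\le\frac{\|\nabla L_u(w)\|^2}{2},\qquad \|w-w_u\|^2\le2\,\mathrm{exc}_u(w). \tag{2}$$

## 3 OPTIMAL CLEANING

One repair $u$ is the true one. A *policy* sees the incomplete dataset, cleans some examples, and returns a model. Cleaning example $i$ reveals $u_i$. The policy may use randomness and may adapt to earlier answers.

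**Definition 2.** *For $\varepsilon>0$, $Q(\varepsilon)$ is the infimum of the numbers $q$ for which some policy, for every true repair, cleans at most $q$ examples in expectation and has expected excess loss at most $\varepsilon$.*

The policy in this definition may be designed for the dataset and may use unlimited computation. If an $\varepsilon$-certain model exists, then $Q(\varepsilon)=0$. Charging for single values instead of examples changes $Q$ by a factor of at most $k$.

Our basic task is to estimate $\sum_i z_ia_i$. Here the columns of $A=(a_1,\dots,a_n)$ are known, and cleaning example $i$ reveals $z_i\in[-1,1]$. We use three norms on such matrices:
$$\|C\|_\square=\max_{z\in[-1,1]^n}\Big\|\sum_i z_ic_i\Big\|,\qquad 
\|C\|_*=\max_{\Gamma\succeq0,\ \operatorname{tr}\Gamma\le1}\ \sum_i\sqrt{c_i^\top\Gamma c_i},$$
$$\|A\|_{(q)}=\min_{A=B+C}\ \Big(q^{-1/2}\sum_i\|b_i\|+\|C\|_*\Big).$$
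The first is the worst error from ignoring $C$. The second is its semidefinite relaxation. The third samples $B$ with budget $q$ and ignores $C$. None increases when columns are multiplied by numbers in $[-1,1]$.

**Definition 3.** *The cleaning number $N(A,\theta)$ is the value of the convex program*
$$\min\ \sum_it_i+\Big(\frac1\theta\sum_i\|b_i\|\Big)^2\quad\text{s.t.}\quad(1-t_i)a_i=b_i+c_i,\quad 0\le t_i\le1,\quad\|C\|_*\le\theta .$$

Let $A_{-T}$ denote $A$ with the columns in $T$ set to zero. Taking $t$ to be the indicator of $T$ gives
$$\|A_{-T}\|_{(q)}\le\theta\quad\Longrightarrow\quad N(A,\theta)\le|T|+q. \tag{3}$$

**Lemma 3.1.** *A polynomial-time procedure cleans at most $4N(A,\theta)$ examples in expectation, in one round, and estimates $\sum_iz_ia_i$ with mean squared error at most $5\theta^2$. The examples that it cleans with probability less than one satisfy $\sum\|a_i\|^2\le9\theta^2$.*

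## 4 OPTIMAL CLEANING FOR MISSING LABELS

Suppose that only labels are missing, with $y_i\in[\bar y_i-\delta_i,\bar y_i+\delta_i]$. In this section the loss may be any function
$$L_u(w)=G(w)-\sum_iy_i\langle x_i,w\rangle,\qquad H\preceq\nabla^2G\preceq\kappa H\ \text{ everywhere}.$$
Inequalities (2) still hold. Up to a term that does not depend on $w$, linear regression has this form with $\kappa=1$. So does ridge-regularized logistic regression, with $\kappa=1+\|X\|^2/(4\lambda)$, where $X$ is the feature matrix. Let $A$ have columns $a_i=\delta_ix_i$, in the coordinates where $H=I$.

**Theorem 4.1.** *For every such dataset and every $\varepsilon>0$,*
$$\tfrac1{21}\,N\big(A,\,80\sqrt{\kappa\varepsilon}\big)\ \le\ Q(\varepsilon)\ \le\ 4\,N\big(A,\,\tfrac12\sqrt\varepsilon\big).$$
*The upper bound is attained with one round of cleaning and one training run. Both bounds also hold if each label must be an endpoint of its interval.*

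For linear regression, the policy run with $\theta=80\sqrt\varepsilon$ therefore cleans $O(Q(\varepsilon))$ examples and has expected excess loss $O(\varepsilon)$.

## 5 OPTIMAL CLEANING FOR MISSING FEATURES

Now consider linear regression in which both features and labels may be missing. Let $Y$ be the largest value of $\sum_iy_i^2$ over all repairs, and put
$$D=\Big\lceil\log_2\big(2+2\kappa\sqrt{Y/\varepsilon}\big)\Big\rceil,\qquad\theta_0=400\,\kappa^{5/2}D^3\sqrt{\varepsilon(4+\ln n)} .$$

**Theorem 5.1.** *Assume (1) and at most $k$ missing values per example. Algorithm 1 runs in time polynomial in the input length and $\kappa$, and uses $\lceil\kappa^2D\rceil$ rounds of cleaning. For every true repair,*
$$\mathbb E[\text{examples cleaned}]=O(k^2\kappa^4D^3)\cdot Q(\varepsilon),\qquad \mathbb E[\text{excess loss}]=O(k^6\kappa^9D^6\log 2n)\cdot\varepsilon .$$
*The hidden constants are universal. In particular, the algorithm cleans nothing if an $\varepsilon$-certain model exists.*

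Neither factor contains the dimension $d$ or a power of $n$. The algorithm does not need to know $Q(\varepsilon)$.

With missing features, the influence of an example depends on the model, which is itself unknown. The next theorem is the core of the proof. It says that if *any* policy is cheap, then the gradient is cheap to estimate at the optimal model of *every* repair.

**Theorem 5.2.** *Assume (1). Let $q>Q(\varepsilon)$, and let $u,u'$ be repairs. Let $A$ have columns $g_i(w_u,u_i')-g_i(w_u,u_i)$. Then there is a set $T$ of at most $20Dq$ examples such that $\|A_{-T}\|_{(q)}\le\theta_0$.*

A lower bound against adaptive policies needs a random repair. However, randomizing $u$ moves the optimal model and changes $A$. We control the random part of this movement by choosing the probabilities through a fixed-point argument. We undo the systematic part by polynomial extrapolation.

**Anchors.** Scale the missing values of an example to $\omega\in[-1,1]^k$. Its *anchors* are the points $0$, $\pm e_j$, and $e_j+e_l$ for $j<l$. Call them $u_i^0,\dots,u_i^K$, where $u_i^0$ is the midpoint and $K=k(k+3)/2$. Let $A^j(w)$ have columns $a_i^j(w)=g_i(w,u_i^j)-g_i(w,u_i^0)$. Since $g_i$ is quadratic in $\omega$,
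$$\nabla L_u(w)=\nabla L_{u^0}(w)+k\sum_{j=1}^K\sum_iz_{ij}\,a_i^j(w), \tag{4}$$
where $z_{ij}\in[-1,1]$ is a known function of $u_i$ (Appendix D).

**Algorithm 1.** Set $\theta=2\theta_0$ and $w=w_{u^0}$. Repeat the following steps $J=\lceil\kappa^2D\rceil$ times, and return $w$.

1. **Clean.** Apply Lemma 3.1 to each $A^j(w)$ with accuracy $\theta$. Combine the results by (4) into an estimate $\hat g$ of the true gradient at $w$.
2. **Impute.** Keep all cleaned examples fixed. Choose independent distributions for the others so that the expected gradient at $w$ is nearly as close to $\hat g$ as possible. Draw a repair $u'$ from them.
3. **Train.** Replace $w$ by $(1-1/\kappa)\,w+w_{u'}/\kappa$.

The imputation step keeps $w$ an average of a few optimal models of actual repairs. This allows Theorem 5.2 to bound the cost of every round.

Finally, the dependence on $\kappa$ cannot be removed.

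**Theorem 5.3.** *Fix $c<1$ and $C>0$. Unless NP = RP, no randomized policy that runs in time polynomial in the input length and $\kappa$ has both of the following properties, even for $k=1$:*

1. *It cleans nothing whenever $Q(\varepsilon)=0$.*
2. *Its expected excess loss is always at most $\kappa^c(nD)^C\varepsilon$.*

## 6 LESSONS LEARNED

Certain models ignore whole examples or features. The near-optimal policies above are more selective. They split the influence of an example into a part that is estimated by sampling and a part that is ignored. For missing labels in linear regression, further rounds improve on this by at most constant factors in cost and tolerance.

The results have limits. They hold in expectation and relax both the cost and the tolerance. The benchmark is specific to the observed dataset, but it is a worst case over the hidden values. The constants and exponents are large, and no experiments are reported. It remains open whether the dependence on $k$ is needed, and whether missing features can be handled for logistic regression or SVM.

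## 7 RELATED WORK

**Certain models and minimal repairs.** Certain and approximately certain models [17, 18] concern the case where no cleaning is needed. Minimal and almost minimal repairs [19] are smallest sets whose cleaning yields such a model. They demand a guarantee for every value of the uncleaned examples. As Example 1.1 shows, this can cost far more than $Q(\varepsilon)$.

**Progressive cleaning.** ActiveClean [12] has convergence guarantees, but does not compare its cost with the best policy for the dataset. CPClean [11] and Sintos et al. [16] choose what to clean using a distribution on the missing values. Our benchmark needs no such distribution. Competing with the best algorithm for each known structure is called universal optimality in distributed computing [5].

**Active regression.** Chen and Price [3] obtain label budgets for least squares that are optimal in the worst case over designs. Cesa-Bianchi et al. [1] limit the number of attributes read per example. Neither gives optimality for each dataset and its intervals.

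**Minimax estimation.** The closest precursor of Theorem 4.1 is by Chen, Valiant, and Valiant [2]. For a given sampling process, they approximate the best semilinear estimator of a scalar mean by semidefinite programming. Here we also choose the sample, estimate a vector, and compete with all adaptive policies. Near-optimality of linear estimators under Gaussian noise is studied in [4, 10]. Our proofs use the Horvitz–Thompson estimator [8], the Gaussian argument behind Nesterov's $\pi/2$ theorem [13], a variant of the van Trees inequality [7], and Richardson extrapolation. Theorem 5.3 uses the idea behind the hardness of interval matrix singularity [14].

## 8 CONCLUSION

For linear regression with missing values in known intervals, a single policy comes close to the best cleaning strategy for every dataset. The gap in cost and excess loss is constant for missing labels. For missing features it is polylogarithmic when $k$ and $\kappa$ are bounded.

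## REFERENCES

[1] N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. 2011. Efficient learning with partially observed attributes. *JMLR* 12.

[2] J. Y. Chen, G. Valiant, and P. Valiant. 2020. Worst-case analysis for randomly collected data. In *NeurIPS*.

[3] X. Chen and E. Price. 2019. Active regression via linear-sample sparsification. In *COLT*.

[4] D. Donoho, R. Liu, and B. MacGibbon. 1990. Minimax risk over hyperrectangles, and implications. *Ann. Statist.* 18.

[5] J. Garay, S. Kutten, and D. Peleg. 1998. A sublinear time distributed algorithm for minimum-weight spanning trees. *SIAM J. Comput.* 27.

[6] M. Garey and D. Johnson. 1979. *Computers and Intractability*. Freeman.

[7] R. Gill and B. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

[8] D. Horvitz and D. Thompson. 1952. A generalization of sampling without replacement from a finite universe. *JASA* 47.

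[9] M. Jaggi. 2013. Revisiting Frank–Wolfe: projection-free sparse convex optimization. In *ICML*.

[10] A. Juditsky and A. Nemirovski. 2018. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.* 46.

[11] B. Karlaš et al. 2020. Nearest neighbor classifiers over incomplete information: from certain answers to certain predictions. arXiv:2005.05117.

[12] S. Krishnan, J. Wang, E. Wu, M. Franklin, and K. Goldberg. 2016. ActiveClean: interactive data cleaning for statistical modeling. *PVLDB* 9.

[13] Y. Nesterov. 1998. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9.

[14] S. Poljak and J. Rohn. 1993. Checking robust nonsingularity is NP-hard. *Math. Control Signals Systems* 6.

[15] T. Rivlin. 1974. *The Chebyshev Polynomials*. Wiley.

[16] S. Sintos, P. Agarwal, and J. Yang. 2019. Selecting data to clean for fact checking: minimizing uncertainty vs. maximizing surprise. arXiv:1909.05380.

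[17] C. Zhen, N. Aryal, A. Termehchy, A. Aghasi, and A. S. Chabada. 2024. Certain and approximately certain models for statistical learning. arXiv:2402.17926.

[18] C. Zhen, A. S. Chabada, and A. Termehchy. 2023. When can we ignore missing data in model training? In *DEEM*.

[19] C. Zhen, Prayoga, N. Aryal, A. Termehchy, G. Biwer, and L. Alzamil. 2025. Learning over dirty data with minimal repairs. arXiv:2503.13921.

## A PROOF OF LEMMA 3.1

We first record that
$$\Big(\sum_i\|c_i\|^2\Big)^{1/2}\le\|C\|_\square\le\|C\|_*\le2\|C\|_\square . \tag{5}$$
The first inequality follows by taking random signs, and the second by taking $\Gamma$ of rank one. For the third, let $\xi\sim\mathcal N(0,\Gamma)$. Then
$$\sum_i\sqrt{c_i^\top\Gamma c_i}=\sqrt{\pi/2}\ \mathbb E\sum_i|\langle c_i,\xi\rangle|\le\sqrt{\pi/2}\,\|C\|_\square\,\mathbb E\|\xi\|\le2\|C\|_\square .$$

Solve the program in Definition 3, and clean the set $T=\{i:t_i\ge1/2\}$. For $i\notin T$, put $b_i'=b_i/(1-t_i)$ and $c_i'=c_i/(1-t_i)$, so that $a_i=b_i'+c_i'$. Let $\beta=\sum_{i\notin T}\|b_i'\|$. Clean each $i\notin T$ independently with probability $p_i=\min\{1,\beta\|b_i'\|/\theta^2\}$. Return
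$$\sum_{i\in T}z_ia_i+\sum_{i\notin T\text{ cleaned}}z_ib_i'/p_i .$$

The expected cost is at most $|T|+\beta^2/\theta^2\le4N(A,\theta)$. The bias is at most $\|C'\|_\square\le2\theta$. The variance is at most $\sum_{0<p_i<1}\|b_i'\|^2/p_i\le\theta^2$. Over the examples with $p_i<1$, we also have $\sum\|b_i'\|^2\le\theta^2$, and $\sum\|c_i'\|^2\le4\theta^2$ by (5). The triangle inequality gives the last claim. ∎

*Numerical accuracy.* We describe the convex programs as solved exactly. Solving them to exponentially small error changes only constants. Indeed, if $\|A\|_*\le2\theta$, we may clean nothing. Otherwise every feasible solution satisfies $\theta\le\sum_it_i\|a_i\|+\sum_i\|b_i\|$. Hence $N(A,\theta)\ge\min\{1/4,\ \theta/(2\max_i\|a_i\|)\}$, and a small additive error is a small relative error.

## B A LOWER BOUND FOR RANDOM REPAIRS

**Lemma B.1.** *Let $\psi=\|A\|_{(q)}>0$. There are vectors $f_i,v_i$ and a positive definite matrix $Z$, with $f_i=Zv_i$, such that:*

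1. *$\langle a_i,f_i\rangle\ge0$ for all $i$, and $\sum_i\langle a_i,f_i\rangle=\psi$.*
2. *$\|f_i\|\le q^{-1/2}$, and $\sum_i|\langle c_i,f_i\rangle|\le\|C\|_*$ for every $C$.*
3. *$\|v_i\|\le1$, $\|Z\|_F^2\le3$, and $\|\sum_ia_iv_i^\top\|_F\le\psi$.*

*Proof.* The norm $\|\cdot\|_*$ is the support function of the compact convex set of tuples $(f_i)$ such that $f_if_i^\top\preceq\Gamma$ for all $i$, for some $\Gamma$ of trace at most one. By duality, $\psi$ is the maximum of $\sum_i\langle a_i,f_i\rangle$ over those tuples that also satisfy $\|f_i\|\le q^{-1/2}$. Take a maximizer and its $\Gamma$. Changing the sign of any $f_i$ preserves feasibility, which gives (1) and (2) of the lemma.

Applying one orthogonal map to all $f_i$ also preserves feasibility. So the trace of $M=\sum_ia_if_i^\top$ equals its nuclear norm. Thus $M$ is symmetric and positive semidefinite, with trace $\psi$.

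Put $Z=(\Gamma+M/\psi+I/d)^{1/2}$ and $v_i=Z^{-1}f_i$. Then $\|Z\|_F^2\le3$. Also $\|v_i\|\le1$, because $f_if_i^\top\preceq Z^2$. Finally, $M\preceq\psi Z^2$ gives $\|MZ^{-1}\|_F^2\le\psi\operatorname{tr}M=\psi^2$. ∎

Fix repairs $u,u'$ and a number $q>Q(\varepsilon)$. Fix a policy with expected cost at most $q$ and expected excess loss at most $\varepsilon$ on every repair. Let $S$ be the set that it cleans and $\hat w$ its output.

Identify $z\in\{0,1\}^n$ with the repair that uses $u_i'$ if $z_i=1$ and $u_i$ otherwise. We may assume that cleaning example $i$ reveals $z_i$. Write
$$\nabla L_z(w)=\nabla L_0(w)+\sum_iz_ia_i(w).$$
By (2), for every $z$,
$$\mathbb E\|\nabla L_z(\hat w)\|^2\le2\kappa\varepsilon,\qquad\mathbb E\|\hat w-w_z\|^2\le2\varepsilon. \tag{6}$$

For linear regression, $a_i(w)=g_i(w,u_i')-g_i(w,u_i)$ is affine in $w$. Let $B_i$ be its linear part. Extend $L_m$, $H_m$, and $w_m$ to $m\in[0,1]^n$ by averaging the losses, so that $I\preceq H_m\preceq\kappa I$. For $\alpha\in[-1,1]^n$, the matrix $\sum_i\alpha_iB_i$ is a difference of two such Hessians, so its norm is at most $\kappa$. By (5), for every vector $v$,
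$$\sum_i\|B_iv\|^2\le\kappa^2\|v\|^2,\qquad\|(B_iv)_i\|_*\le2\kappa\|v\|. \tag{7}$$

**Lemma B.2.** *For linear regression, put $\eta=1/(8\kappa^2)$ and $\sigma=(4+\ln n)^{-1/2}$. Let $m\in[0,\eta]^n$ and $a_i=a_i(w_m)$. Suppose that $m_i\|a_i\|^2\le\kappa\varepsilon/q$ for all $i$. Then*
$$V:=\sum_im_i\|a_i\|^2\le20\kappa\varepsilon,\qquad\psi:=\|(m_ia_i)_i\|_{(q)}\le10\sqrt{\kappa\varepsilon}/\sigma .$$
*In the setting of Section 4, the same holds with $\eta=1/8$ and $\sigma=1/2$.*

*Proof.* **Bound on $V$.** Draw the $z_i$ independently with means $m_i$. Given the policy's random choices and answers, the uncleaned bits keep this distribution. The conditional variance of $\nabla L_z(\hat w)$ is therefore $\sum_{i\notin S}m_i(1-m_i)\|a_i(\hat w)\|^2$. By (6),
$$\mathbb E\sum_{i\notin S}m_i\|a_i(\hat w)\|^2\le4\kappa\varepsilon .$$
We also have
$$\|w_z-w_m\|\le\|\nabla L_z(w_m)\|=\Big\|\sum_i(z_i-m_i)a_i\Big\|, \tag{8}$$
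so $\mathbb E\|\hat w-w_m\|^2\le4\varepsilon+2V$.

The cleaned examples contribute at most $\kappa\varepsilon$ to $V$ in expectation. For the others, use $a_i=a_i(\hat w)-B_i(\hat w-w_m)$ and (7). This gives
$$V\le\kappa\varepsilon+8\kappa\varepsilon+2\eta\kappa^2(4\varepsilon+2V)\le10\kappa\varepsilon+V/2 .$$

**A correlated prior.** Assume $\psi>0$, and apply Lemma B.1 to the columns $m_ia_i$. Let $\varphi$ clip a real number to $[-1,1]$. Draw $\xi\sim\mathcal N(0,\sigma^2I)$ and put $t_i=\langle v_i,\xi\rangle$. Given $\xi$, draw the $z_i$ independently with means
$$\mu_i(\xi)=m_i\big(1+\varphi(t_i)/2\big).$$
Examples with $m_i=0$ are constant and can be omitted. We bound the following quantity from both sides:
$$\Lambda=\mathbb E\sum_{i\notin S}\varphi'(t_i)\,m_i\langle a_i(\hat w),f_i\rangle .$$

**Upper bound on $\Lambda$.** Fix the policy's random seed, so that it is a finite decision tree. At a leaf, $S$, $z_S$, and $\hat w$ are fixed. The joint density $p(\xi)$ of $\xi$ and this leaf is the Gaussian density times $\prod_{i\in S}\mu_i^{z_i}(1-\mu_i)^{1-z_i}$. Given $\xi$ and the leaf, the mean of $\nabla L_z(\hat w)$ is
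$$h(\xi)=\nabla L_0(\hat w)+\sum_{i\in S}z_ia_i(\hat w)+\sum_{i\notin S}\mu_i(\xi)a_i(\hat w).$$
This function is bounded and Lipschitz, and $Z\nabla\mu_i=\tfrac12m_i\varphi'(t_i)f_i$. Integrate by parts in $\xi$, sum over leaves, and average over seeds. We obtain
$$\Lambda/2=\mathbb E\operatorname{div}(Zh)=-\mathbb E\langle h,Z\nabla\log p\rangle ,$$
where
$$Z\nabla\log p=-\frac{Z\xi}{\sigma^2}+\sum_{i\in S}\frac{z_i-\mu_i}{\mu_i(1-\mu_i)}\,Z\nabla\mu_i .$$

Given $\xi$, the summands are martingale differences in the order of cleaning. Since $\mu_i(1-\mu_i)\ge m_i/4$, each has conditional second moment at most $m_i\|f_i\|^2\le1/q$. Hence $\mathbb E\|Z\nabla\log p\|^2\le3/\sigma^2+1$. Also $\mathbb E\|h\|^2\le2\kappa\varepsilon$, by (6) and Jensen's inequality. Cauchy–Schwarz and $\sigma\le1/2$ give
$$\Lambda\le5.1\sqrt{\kappa\varepsilon}/\sigma. \tag{9}$$

**Lower bound on $\Lambda$.** The numbers $m_i\langle a_i,f_i\rangle$ are nonnegative and sum to $\psi$. Each is at most $\sqrt{\kappa\varepsilon}/q$. Moreover, $\Pr(|t_i|\ge1)\le1/4$ and $\mathbb E|S|\le q$. Thus
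$$\mathbb E\sum_{i\notin S}\varphi'(t_i)\,m_i\langle a_i,f_i\rangle\ge\tfrac34\psi-\sqrt{\kappa\varepsilon}.$$
By Lemma B.1(2) and (7), replacing $a_i$ with $a_i(\hat w)$ changes this by at most
$$2\eta\kappa\,\mathbb E\|\hat w-w_m\|\le\tfrac14\,\mathbb E\|\hat w-w_m\|.$$

To bound this distance, split the sum in (8) as
$$\sum_i(z_i-\mu_i)a_i+\tfrac12\sum_im_it_ia_i+\tfrac12\sum_im_i(\varphi(t_i)-t_i)a_i .$$
The three terms have the following expected norms.

- The first is at most $\sqrt{3V/2}$, by conditional independence.
- The second is at most $\sigma\psi/2\le\psi/4$, by Lemma B.1(3).
- The third is at most $\sqrt V/2$. Indeed, $\sum_im_i\|a_i\|\le\sqrt{nV}$, and $\mathbb E|\varphi(t_i)-t_i|\le2\sigma^2e^{-1/(2\sigma^2)}\le n^{-1/2}$.

With (6) and $V\le20\kappa\varepsilon$, this gives $\mathbb E\|\hat w-w_m\|\le\psi/4+10\sqrt{\kappa\varepsilon}$. Therefore
$$\Lambda\ge\tfrac{11}{16}\psi-3.5\sqrt{\kappa\varepsilon}.$$
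Together with (9) and $\sigma\le1/2$, this yields $\psi\le10\sqrt{\kappa\varepsilon}/\sigma$.

**Missing labels.** In Section 4 the vectors $a_i(w)$ do not depend on $w$. All terms involving $B_i$ vanish, and no bound on $\hat w-w_m$ is needed. The remaining steps use only the first inequality of (6), $\eta\le1/8$, and $\sigma\le1/2$. ∎

## C PROOFS OF THEOREMS 4.1 AND 5.2

**Proof of Theorem 4.1.** Write $y_i=\bar y_i+\delta_iz_i$. The true gradient is the midpoint gradient minus $\sum_iz_ia_i$. Estimate this sum by Lemma 3.1 with $\theta=\sqrt\varepsilon/2$, and minimize the resulting loss. The true gradient at the output has the norm of the estimation error. By (2), the expected excess loss is at most $5\theta^2/2\le\varepsilon$.

For the lower bound, take $q>Q(\varepsilon)$. Let $u$ and $u'$ use all lower and all upper endpoints, respectively. The columns in Appendix B are then $-2a_i$. Put
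$$m_i=\min\Big\{\frac18,\ \frac{\kappa\varepsilon}{4q\|a_i\|^2}\Big\},\qquad T=\{i:m_i<1/8\}.$$
Each $i\in T$ contributes exactly $\kappa\varepsilon/q$ to $V$, so Lemma B.2 gives $|T|\le20q$. It also gives $\tfrac14\|A_{-T}\|_{(q)}\le20\sqrt{\kappa\varepsilon}$. Apply (3) and let $q$ decrease to $Q(\varepsilon)$. Only endpoints were used. ∎

**Proof of Theorem 5.2.** Use the notation of Appendix B, so that $w_0=w_u$. For every repair $z$ we have $\|w_z\|^2\le w_z^\top H_zw_z\le Y$. Hence any two optimal models are within distance $R=2\sqrt Y$.

**Nodes.** Take the Chebyshev nodes of $[0,\eta]$:
$$\tau_l=\eta\sin^2\frac{(2l-1)\pi}{4D}\ \ge\ \frac{\eta}{4D^2},\qquad l=1,\dots,D.$$
Lagrange interpolation gives weights $\gamma_l$ such that $P(0)=\sum_l\gamma_lP(\tau_l)$ for every polynomial $P$ of degree less than $D$. In particular, $\sum_l\gamma_l=1$. The standard bound on the Lebesgue constant of these nodes [15] gives $\sum_l|\gamma_l|\le1+\frac2\pi\ln D\le D$.

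**A fixed point.** For $s\in[0,1]^n$, put $\rho_i(s)=\max_l\tau_l\|a_i(w_{\tau_ls})\|^2$. The map
$$s\ \mapsto\ \Big(\min\Big\{1,\ \frac{\kappa\varepsilon}{q\,\rho_i(s)}\Big\}\Big)_i$$
is continuous, with the value 1 where $\rho_i(s)=0$. By Brouwer's theorem it has a fixed point $s$. Each vector $m=\tau_ls$ then satisfies the hypothesis of Lemma B.2.

Let $T=\{i:s_i<1\}$. Each $i\in T$ contributes exactly $\kappa\varepsilon/q$ to $V$ at one or more of the $D$ nodes. Hence $|T|\le20Dq$. Outside $T$ we have $m_i=\tau_l$, so Lemma B.2 also gives, for every $l$,
$$\big\|(a_i(w_{\tau_ls}))_{-T}\big\|_{(q)}\le\frac{10\sqrt{\kappa\varepsilon}}{\sigma\tau_l}\le320\,\kappa^{5/2}D^2\sqrt\varepsilon/\sigma. \tag{10}$$

**Extrapolation.** Since $\nabla L_0(w_0)=0$,
$$w_{\tau s}-w_0=-\tau\big(H_0+\tau(H_s-H_0)\big)^{-1}\nabla L_s(w_0).$$
Here $\|H_0^{-1}\|\le1$ and $\|H_s-H_0\|\le\kappa$. Also $\|\nabla L_s(w_0)\|\le\kappa R$, because this vector is an average of gradients of actual repairs.

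In the Neumann series, the coefficient of $\tau^j$ therefore has norm at most $\kappa^jR$. For $\tau\le\eta$, the terms of degree at least $D$ sum to norm at most $2\cdot8^{-D}R$. It follows that
$$r=w_0-\sum_l\gamma_lw_{\tau_ls}\quad\text{satisfies}\quad\|r\|\le2D\,8^{-D}R\le2\cdot4^{-D}R\le\sqrt\varepsilon/\kappa .$$

Since $a_i$ is affine, $a_i(w_0)=\sum_l\gamma_la_i(w_{\tau_ls})+B_ir$. The triangle inequality, (7), and (10) now give
$$\|A_{-T}\|_{(q)}\le320\,\kappa^{5/2}D^3\sqrt\varepsilon/\sigma+2\sqrt\varepsilon\le\theta_0. \qquad∎$$

## D PROOF OF THEOREM 5.1

**Identity (4).** Let $P$ be a polynomial of degree at most two, and put $\Delta(\omega)=P(\omega)-P(0)$. Then
$$\Delta(\omega)=\sum_j\Big(\frac{\omega_j^2+\omega_j}2-\omega_j\sum_{l\ne j}\omega_l\Big)\Delta(e_j)+\sum_j\frac{\omega_j^2-\omega_j}2\,\Delta(-e_j)+\sum_{j<l}\omega_j\omega_l\,\Delta(e_j+e_l).$$
Every coefficient has absolute value at most $k$. Apply this to each $g_i(w,\cdot)$, adding unused coordinates if the example has fewer than $k$ missing values.

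**Cost.** Fix $q>Q(\varepsilon)$. At the start of every round, $w$ is a convex combination of at most $J$ optimal models of repairs.

At one such model $w_{u'}$, the matrix $A^j(w_{u'})$ is the difference of the matrices in Theorem 5.2 for the pairs $(u',u^j)$ and $(u',u^0)$. So its norm $\|\cdot\|_{(q)}$ is at most $2\theta_0=\theta$ after removing at most $40Dq$ columns.

The matrix $A^j(w)$ is affine in $w$. Taking the union of the removed sets and applying (3), we get $N(A^j(w),\theta)\le40JDq+q$. This holds for every outcome of the earlier rounds. By Lemma 3.1, the total expected cost is at most $164\,KJ^2Dq$. Let $q$ decrease to $Q(\varepsilon)$ to obtain the stated bound.

**One round.** Let $u$ be the true repair, and put $e=3Kk\theta$. Condition on the earlier rounds. Lemma 3.1 and (4) give
$$\mathbb E\|\hat g-\nabla L_u(w)\|^2\le e^2.$$
For an example that is still uncleaned, let $r_i$ be the maximum of $\|g_i(w,\cdot)-g_i(w,u_i^0)\|$ over its completions. Then $r_i\le k\sum_j\|a_i^j(w)\|$. The last claim of Lemma 3.1 gives $\sum r_i^2\le e^2$, summed over these examples.

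Let $\mathcal G$ be the convex hull of the gradients at $w$ of all repairs that agree with the cleaned examples. It contains $\nabla L_u(w)$, and its diameter is at most $2\sum r_i\le2\sqrt n\,e$.

Minimize $\|g-\hat g\|^2$ over $\mathcal G$ by the Frank–Wolfe method. After $t$ steps, the objective is within $4\operatorname{diam}(\mathcal G)^2/(t+2)$ of its minimum [9, Theorem 1]. So $16n$ steps give a mixture of repairs whose mean gradient $\bar g$ satisfies
$$\|\bar g-\hat g\|\le\|\nabla L_u(w)-\hat g\|+e.$$

Each Frank–Wolfe step separates over the examples. For one example, it minimizes a product of two affine functions of $\omega\in[-1,1]^k$. These two functions map the cube to a polygon with at most $2k$ edges, which can be listed by sorting. The product attains its minimum on an edge. Hence each step takes polynomial time.

Draw the examples of $u'$ independently from the marginals of the mixture. Then $\nabla L_{u'}(w)$ has mean $\bar g$ and variance at most $\sum r_i^2\le e^2$. By the triangle inequality,
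$$\zeta=\nabla L_{u'}(w)-\nabla L_u(w)\quad\text{satisfies}\quad(\mathbb E\|\zeta\|^2)^{1/2}\le4e.$$

**Convergence.** We have $w_{u'}=w-H_{u'}^{-1}\nabla L_{u'}(w)$. With $W=H_{u'}^{-1}/\kappa$, the next iterate $w^+$ therefore satisfies
$$w^+-w_u=(I-WH_u)(w-w_u)-W\zeta .$$
For every $u'$, the eigenvalues of $H_u^{1/2}WH_u^{1/2}$ lie in $[\kappa^{-2},1]$. In the norm $\|v\|_u=(v^\top H_uv)^{1/2}$, this gives
$$\|w^+-w_u\|_u\le(1-\kappa^{-2})\|w-w_u\|_u+\|\zeta\| .$$

The initial distance is at most $2\sqrt{\kappa Y}$. After $J$ rounds, the root mean square distance is at most
$$2^{-D}\cdot2\sqrt{\kappa Y}+4\kappa^2e\le\sqrt\varepsilon+4\kappa^2e.$$
The excess loss is half the squared distance. Substituting $e=6Kk\theta_0$ and $K\le2k^2$ completes the proof. ∎

## E PROOF OF THEOREM 5.3

We reduce from positive one-in-three satisfiability, which is NP-complete [6, LO4]. It asks for signs $s_1,\dots,s_m$ such that $s_a+s_b+s_c+1=0$ for every listed triple.

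Let $\lambda=0$ and $0<\delta\le1/3$. Use a model $(w_0,\dots,w_m)$, and create examples with the following residuals:

- $\omega_jw_j-w_0$ and $w_j-\omega_j'w_0$ for each $j$, where $\omega_j,\omega_j'\in[-1,1]$ are missing;
- $w_a+w_b+w_c+w_0$ for each triple;
- $\delta w_0-1$.

Thus $k=1$ and $Y=1$. In every repair, the feature matrix $X$ satisfies $\|X\|_F^2\le4n$ and
$$\|w\|^2\le(2m+1)w_0^2+2\sum_j(w_j-\omega_j'w_0)^2\le(n/\delta^2)\|Xw\|^2 .$$
So (1) holds with $H=(\delta^2/n)I$ and $\kappa=4n^2/\delta^2$. We keep the original coordinates in this proof.

Put $\varepsilon=2\delta^2$. Since $c<1$, we can take $\delta=n^{-C'}$ for a constant $C'$ large enough that $\kappa^c(nD)^C\varepsilon\le1/16$. Then $\kappa$ is polynomial in $n$.

**No solution.** Fix a repair and a model. Let $\rho$ be the largest absolute residual other than the last one. Then $\big||w_j|-|w_0|\big|\le\rho$, so there are signs with $|w_j-s_jw_0|\le\rho$ for all $j$. Some triple has $|s_a+s_b+s_c+1|\ge2$, which gives $|w_0|\le2\rho$. The loss is therefore at least
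$$\tfrac12\rho^2+\tfrac12-2\delta\rho\ge\tfrac12-\varepsilon .$$
The zero model has loss $1/2$, so it is $\varepsilon$-certain. Hence $Q(\varepsilon)=0$, and the policy never cleans.

**A solution $s$.** In the repair $\omega=\omega'=s$, the model $(1,s)/\delta$ has zero loss. In the midpoint repair, the optimal loss is at most $1/2$ and one residual equals $-w_0$. For every model, the excess losses in these two repairs therefore sum to at least
$$\tfrac12w_0^2-\tfrac12+(1-\delta w_0)^2\ge\tfrac12-2\delta^2\ge\tfrac14 .$$

Until it first cleans an example, the policy behaves identically in both repairs. If it stops without cleaning with probability $\pi$, then $\pi/4\le2/16$. So it cleans with probability at least $1/2$.

Running the policy until it stops or first asks to clean is thus an RP algorithm for an NP-complete problem. ∎
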